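# Crossing Analysis of Ranking Measures: How Often Does the Winner Change?

Claude

*Autonomous unpublished manuscript*

## Abstract

As a test collection grows, the performance curves of two ranking models may cross, and frequent crossings are often read as a defect of the ranking measure. This paper counts them. We consider one query with i.i.d. documents and noisy graded labels. The two models are tied: they have the same relevance profile, their score quantiles have a joint density, and they rarely share top documents. We find the expected number of crossings up to size $n$, including the leading constant. Its order is (i) $\log n$ for top-$k$ measures, NERU and the discounts $r^{-\alpha}$ with $\alpha>1$; (ii) $\sqrt n$ for standard NDCG; (iii) $\sqrt n$, $\sqrt{n/\log n}$, $n^{1-\alpha}$ or $\log^2 n$ for $r^{-\alpha}$ with $\alpha<1/2$, $\alpha=1/2$, $1/2<\alpha<1$ or $\alpha=1$. Among these measures, the non-convergent ones therefore change the winner least often. We then break the tie by a perturbation of size $t$ that has a nonzero first-order effect. For standard NDCG and for $\alpha<1$, the expected total number of crossings is asymptotic to an explicit multiple of $1/|t|$. Finally, no ranking measure that consistently resolves the tie can keep this number below $c/|t|$ for all small $t$ with $c<1$. Standard NDCG attains the constant $1$ for a suitable perturbation of a symmetric tie.

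## 1. Introduction

Ranking models for Web search are selected on collections much smaller than the Web. A natural check on such a selection is to plot the performance of the candidates against the number of documents, and to see whether the curves cross.

He, Wang, Chen and Liu (n.d.) studied the limit of one such curve. They found that rapidly decreasing discounts give no limit, that the logarithmic discount gives the limit $1$, and that the discounts $r^{-\alpha}$ with $0<\alpha\le1$ give a model-dependent limit. In their experiments, crossing and interleaving curves count as evidence against a measure. This raises a question that limits do not answer: *how often do two performance curves cross, and does a convergent measure make them cross less?*

For classification, the answer is classical. The difference between two error counts is a random walk, and a centered walk with finite variance changes sign about $\sqrt n$ times (Erdős and Hunt, 1953; Borodin and Ibragimov, 1995; Mijatović and Vysotsky, 2018). Ranking is different, because a new document moves every document below it. The increments are dependent, and the difference between two curves need not be asymptotically normal.

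We obtain three conclusions.

(1) For tied models (Definition 2), we determine the expected number of crossings asymptotically for all the commonly used discounts. The growth rate changes at $\alpha=1$, and also at $\alpha=1/2$, where the limit of a single curve shows no transition.

(2) For nearly tied models, under the logarithmic discount or $r^{-\alpha}$ with $\alpha<1$, the expected total number of crossings is inversely proportional to the gap. Only the constant depends on the discount.

(3) Crossings cannot be designed away. Every measure that resolves small gaps, of whatever form, obeys a lower bound of the same order, and we find the best constant in that bound.

The closest earlier work is Wang et al. (2013). They proved that standard NDCG eventually settles the comparison of two models whose Hölder continuous relevance curves differ, so that the number of crossings is almost surely finite. They also gave sufficient conditions for polynomial discounts, and showed that summable discounts fail under label noise. They did not count crossings, and their positive results exclude ties. Empirical studies have examined reversals across query sets (Voorhees and Buckley, 2002) and the effect of collection size (Hawking and Robertson, 2003).

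Our main tool is a crossing formula in the spirit of Rice (1944). To prove it we combine the linearization of rank statistics (Hájek, 1968; see Clémençon and Vayatis, 2008, for ranking) with the Fourier approach to local limit theorems (Stone, 1965). The lower bound uses the differentiation formula of Margulis (1974) and Russo (1981).

Section 2 recalls the measures and Section 3 defines crossings. Section 4 presents the results and Section 5 concludes. The technical lemmas are proved in the Appendix.

## 2. Ranking Measures

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. documents with law $P$, and let $S_n$ consist of the first $n$. Here $X$ is the feature vector and $Y$ is the gain of the label. After rescaling, $Y$ takes values in a finite set $\mathcal G\subset[0,1]$ containing $0$ and $1$. A model $f$ sorts the documents by decreasing score, and $\pi_f(r)$ is the index of the document at position $r$. We consider

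$$M(f,S_n)=\frac{T_n(f)}{N_n},\qquad T_n(f)=\sum_{r=1}^nY_{\pi_f(r)}D(r),$$

where $D\ge0$ is nonincreasing, $D(1)>0$, and the normalizer $N_n$ does not depend on the model. If all gains vanish, all models receive the same value.

We study the standard members of the three types of He et al.

(1) **Type 1:** truncated discounts (WTA, Precision@$k$, NDCG@$k$), geometric discounts $q^r$ with $0<q<1$ (NERU), and $r^{-\alpha}$ with $\alpha>1$.

(2) **Type 2:** the discount $1/\log(1+r)$ of standard NDCG. We refer to it as the case $\alpha=0$.

(3) **Type 3:** $r^{-\alpha}$ with $0<\alpha\le1$.

Logarithms are natural. The positive constants $c,C$ may depend on $P$, the models and $D$, and may change from line to line.

## 3. Crossings of Performance Curves

Fix two models $f,g$ whose scores have continuous distributions, and put $Z_n=T_n(f)-T_n(g)$.

**Definition 1** *Let $A_n=\mathbf 1\{M(f,S_n)>M(g,S_n)\}$. A crossing occurs at $n\ge2$ if $A_n\ne A_{n-1}$. We write $\nu_n$ for its probability, $L_n$ for the number of crossings up to $n$, and $L_\infty$ for their total number.*

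Thus equal values are decided in favor of $g$, and for the measures above $A_n=\mathbf 1\{Z_n>0\}$.

Let $P_f(s)=P(f(X)>s)$, $U=P_f(f(X))$ and $V=P_g(g(X))$. These quantiles are uniform on $(0,1)$, with small values at the top of the list.

**Definition 2** *The models $f,g$ are tied if the following hold.*

1. *For some $\delta>0$, $P(Y=y\mid X)\ge\delta$ for every $y\in\mathcal G$.*
2. *$(U,V)$ has a density, and $P(U\le u,V\le u)=o(u)$ as $u\to0$.*
3. *$(U,Y)$ and $(V,Y)$ have the same law, and the law of $Y$ given $U=u$ converges as $u\to0$.*

We write $\eta(u)=\mathbf E[Y\mid U=u]$. The variables $\xi,\xi_1,\xi_1',\xi_2,\xi_2',\dots$ are independent and have the limiting law in condition 3.

For example, let $X$ be standard Gaussian. Suppose the label probabilities depend on the projection of $X$ on one direction, are bounded below, and have limits at $\pm\infty$. Then any two non-parallel linear models making the same angle with that direction are tied.

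To describe near ties, fix a function $h(X,Y)$ with $|h|\le1$ and $\mathbf Eh=0$, and define

$$dP_t=(1+th)\,dP,\qquad |t|\le1/2 .$$

The quantities $U,V,\eta,\xi$ remain those defined by $P=P_0$. We write $\nu_n(t)$ for the crossing probability under $P_t$, and $\mu_n(t)=\mathbf E_tZ_n$. The *joint limit* means $n\to\infty$ and $t\to0$, at arbitrary relative speeds.

Call a document of $S_n$ *pivotal* if deleting it changes the winner. By exchangeability,

$$n\nu_n=\mathbf E[\text{number of pivotal documents in }S_n].\tag{1}$$

Our results therefore also count the documents on which a comparison depends.

**Lemma 3** *Under any $P_t$, deleting a document with positions $r,r'$ in the two lists changes $Z_n$ by at most $D(r)+D(r')-2D(n)$. Consequently,*

$$\mathrm{Var}_t Z_n\le4\sum_{r\le n}(D(r)-D(n))^2,$$

*and for $k\ge0$ the expected number of pivotal documents with both positions greater than $k$ is at most*

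$$2\sum_{k<r\le n}P_t\big(|Z_n|\le2(D(r)-D(n))\big).$$

**Proof** If a list has gains $y_1,\dots,y_n$, deleting position $r$ decreases its discounted sum by

$$y_rD(n)+\sum_{s=r+1}^n(y_r-y_s)(D(s-1)-D(s)).$$

The first term is the same in both lists, which gives the first claim. The Efron–Stein inequality says that $\mathrm{Var}\,F\le\sum_i\mathbf E(F-F_i)^2$ whenever $F_i$ does not depend on the $i$th of the independent arguments of $F$ (Boucheron et al., 2013). This gives the second claim. For the third, at most two documents have any given value of $\min(r,r')$. ■

## 4. Main Results

Section 4.1 treats tied models and Section 4.2 treats nearly tied models. Both assume Definition 2 for $P$. Section 4.3 treats arbitrary measures and does not need that assumption.

For the discount with index $\alpha\ge0$, define

$$\Psi=\int_U^V(Y-\eta(u))\,u^{-\alpha-1}du,\qquad s_n=\begin{cases}(\log n)^{-2}&\alpha=0,\\ \alpha n^{-\alpha}&\alpha>0.\end{cases}$$

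A typical new document moves $Z_n$ by about $s_n\Psi$. The variable $\Psi$ is not almost surely zero, because $U\ne V$ almost surely and $Y$ is random given $X$.

The scale $\sigma_n$ of $Z_n$ and its limit law $W$ will be as follows.

| Discount | $\sigma_n$ | $W$ |
|---|---|---|
| $0\le\alpha<1/2$ | $s_n\sqrt n$ | $N(0,\mathbf E\Psi^2)$ |
| $\alpha=1/2$ | $\sqrt{\log n}$ | $N(0,2\,\mathrm{Var}\,\xi)$ |
| $\alpha>1/2$, truncated, geometric | $1$ | $\sum_{r\ge1}D(r)(\xi_r-\xi'_r)$ |

For every $\alpha\ge0$, Lemma 19 shows that $W$ has an even, bounded, uniformly continuous density $p$ with $p(0)>0$.

### 4.1 Results for Tied Models

#### 4.1.1 Analysis of Type 1 Discount Functions

Call a term of $(\xi_r)$ or $(\xi_r')$ pivotal if deleting it, and moving the later terms of its sequence up, changes $\mathbf 1\{W>0\}$. Let $\lambda$ be the expected number of pivotal terms.

**Theorem 4** *For tied models and a discount that is truncated, geometric, or $r^{-\alpha}$ with $\alpha>1$, we have $0<\lambda<\infty$ and*

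$$n\nu_n\to\lambda,\qquad \mathbf EL_n\sim\lambda\log n .$$

The proof uses two lemmas from the Appendix.

**Lemma 5** *Fix $k$. In the joint limit, the two top-$k$ lists are disjoint with probability tending to one, and their $2k$ gains converge in law to independent copies of $\xi$.*

**Lemma 6** *If $D$ is geometric or $r^{-\alpha}$ with $\alpha>1$, then $\sum_r\sup_{n\ge r}P(|Z_n|\le2D(r))<\infty$.*

**Proof of Theorem 4** Fix $k$. Consider $Z_n$ together with its $2k$ values after deleting one of the first $k$ documents of either list. Since $D$ is summable, truncating it far beyond $k$ changes these values by a uniformly small amount. Lemma 5 then shows that they converge jointly in law to $W$ and its corresponding values after deletion.

The indicators of positivity also converge. For a truncated discount, they are determined by finitely many gains once the tops of the lists are disjoint. For the other discounts, each limit has the law of $W$, which has no atoms. Indeed, a convergent series of independent variables is atomless when the product of their largest point masses is zero (Lévy, 1931).

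Hence the expected number of pivotal documents in the two top-$k$ lists converges to the expected number of pivotal terms with index at most $k$. The other documents contribute nothing for a truncated discount and large $k$. For the remaining discounts, their contribution tends to zero as $k\to\infty$, uniformly in $n$, by Lemmas 3 and 6. Equation (1) now gives $n\nu_n\to\lambda<\infty$.

If $\lambda=0$, the event $\{W>0\}$ is almost surely invariant under shifting either sequence. By ergodicity of the i.i.d. sequence $(\xi_r,\xi_r')$, it has probability $0$ or $1$. This is impossible, since $W$ is symmetric and nondegenerate. Summing $\nu_n$ completes the proof. ■

#### 4.1.2 Analysis of Type 2 Discount Functions

**Theorem 7** *For tied models and standard NDCG,*

$$\mathbf EL_n\sim\frac{\mathbf E|\Psi|}{\sqrt{\mathbf E\Psi^2}}\sqrt{\frac{2n}{\pi}} .$$

We need two lemmas, which also cover Type 3. Extend $D$ to real $x\ge1$ by its formula, and set $D(x)=D(1)$ for $0<x<1$. Put $w=-D'$ and $d_n(x)=D(x)-D(2n)$, and define

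$$\Phi_n=\int_U^V(Y-\eta(u))\,n\,w(nu)\,du,\qquad B_n=d_n(nU)+d_n(nV),\qquad m_n=\mathbf E|\Phi_n|.$$

Note that $|\Phi_n|\le B_n$, and that $\mathbf E\Phi_n=0$ by condition 3.

**Lemma 8** *For $0\le\alpha<1$, $\Phi_n/s_n\to\Psi$ in $L^1$, so $m_n\sim s_n\mathbf E|\Psi|$. For $\alpha=1$, $nm_n\sim2\,\mathbf E|\xi-\mathbf E\xi|\log n$. In both cases $\mathbf EB_n=O(m_n)$. For $0\le\alpha\le1/2$, we also have $n\mathbf E\Phi_n^2\sim\sigma_n^2\mathrm{Var}\,W$ and $n\mathbf EB_n^2=O(\sigma_n^2)$.*

**Lemma 9 (Crossing formula)** *For $0\le\alpha\le1$, in the joint limit,*

$$\nu_n(t)=\frac{m_n}{\sigma_n}\left[p\!\left(\frac{\mu_{n-1}(t)}{\sigma_{n-1}}\right)+o(1)\right].$$

**Proof of Theorem 7** Condition 3 gives $\mu_n(0)=0$. The two lemmas then give $\nu_n\sim\mathbf E|\Psi|/\sqrt{2\pi n\,\mathbf E\Psi^2}$. Sum over $n$. ■

**Remark:** Let $U,V,Y$ be independent, with $Y$ a fair bit. For standard NDCG, $\Psi=(Y-\frac12)\log(V/U)$ and $\mathbf EL_n\sim\sqrt{n/\pi}$. For Precision@$k$, one of the $2k$ leading terms is pivotal exactly when it differs from its replacement and the other $2k-1$ terms leave the comparison undecided. This gives $\lambda=k\binom{2k}{k}4^{-k}$. So Precision@10, which does not converge, changes the winner only about $1.76\log n$ times.

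#### 4.1.3 Analysis of Type 3 Discount Functions

**Theorem 10** *For tied models and $D(r)=r^{-\alpha}$,*

$$\mathbf EL_n\sim\begin{cases}
\dfrac{\mathbf E|\Psi|}{\sqrt{\mathbf E\Psi^2}}\sqrt{\dfrac{2n}{\pi}}&0<\alpha<1/2,\\[3mm]
\dfrac{\mathbf E|\Psi|}{\sqrt{4\pi\,\mathrm{Var}\,\xi}}\sqrt{\dfrac{n}{\log n}}&\alpha=1/2,\\[3mm]
\dfrac{\alpha}{1-\alpha}\,p(0)\,\mathbf E|\Psi|\;n^{1-\alpha}&1/2<\alpha<1,\\[3mm]
p(0)\,\mathbf E|\xi-\mathbf E\xi|\,\log^2n&\alpha=1.
\end{cases}$$

*In the last two cases, $p(0)=\frac1{2\pi}\int_{\mathbb R}\prod_{r\ge1}|\mathbf Ee^{i\theta r^{-\alpha}\xi}|^2d\theta$.*

**Proof** Lemma 9 gives $\nu_n\sim p(0)m_n/\sigma_n$. By Lemma 8, the ratio $m_n/\sigma_n$ is asymptotic in the four cases to

$$\frac{\mathbf E|\Psi|}{\sqrt n},\qquad\frac{\mathbf E|\Psi|}{2\sqrt{n\log n}},\qquad\alpha n^{-\alpha}\mathbf E|\Psi|,\qquad 2\,\mathbf E|\xi-\mathbf E\xi|\frac{\log n}{n}.$$

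Sum over $n$. The formula for $p(0)$ is Fourier inversion. ■

### 4.2 Results for Nearly Tied Models

Real models are seldom exactly tied. We now count all the crossings that occur before a small gap becomes visible.

**Theorem 11** *Let the models be tied under $P$, let $0\le\alpha<1$, and suppose $\gamma=\mathbf E[h\Psi]\ne0$. Put $\rho=\min(1/2,1-\alpha)$. Then*

$$\lim_{t\to0}|t|\,\mathbf E_tL_\infty=\frac{\mathbf E|\Psi|}{2\rho\,|\gamma|}.$$

The following lemma controls the drift and the late crossings.

**Lemma 12** *Let $0\le\alpha<1$. In the joint limit, $\mu_n(t)=t\,ns_n(\gamma+o(1))$. Moreover, for large $n$ and small $|t|$, if $|\mu_n(t)|\ge4D(1)$ then*

$$\nu_n(t)\le C\,\frac{s_n}{\sigma_n}\left(\frac{\sigma_n}{|\mu_n(t)|}\right)^{3/2}.$$

**Proof of Theorem 11** Put $\kappa_n=ns_n/\sigma_n$ and $x_n=|t\gamma|\kappa_n$. The sequence $\kappa_n$ equals $\sqrt n$, $\frac12\sqrt{n/\log n}$ or $\alpha n^{1-\alpha}$. In each case $\kappa_n\to\infty$ and $\kappa_n-\kappa_{n-1}\sim\rho s_n/\sigma_n$, which is bounded.

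Fix a large $\bar x$. Lemmas 8, 9 and 12 show that in the joint limit, uniformly for $x_n\le\bar x$,

$$|t|\,\nu_n(t)=\frac{\mathbf E|\Psi|}{\rho|\gamma|}\,(x_n-x_{n-1})\big(p(x_n)+o(1)\big).$$

Any fixed number of initial terms contributes $O(|t|)$. The other terms form a Riemann sum whose mesh tends to zero, so

$$|t|\sum_{n:\,x_n\le\bar x}\nu_n(t)\longrightarrow\frac{\mathbf E|\Psi|}{\rho|\gamma|}\int_0^{\bar x}p(x)\,dx .$$

For $x_n>\bar x$ and small $|t|$, we have $|\mu_n(t)|\ge\sigma_nx_n/2\ge4D(1)$, since $\sigma_n$ is bounded below. Lemma 12 bounds the contribution of these terms by

$$C\sum_{n:\,x_n>\bar x}(x_n-x_{n-1})x_n^{-3/2}\le C\bar x^{-1/2}.$$

Let $\bar x\to\infty$ and use $\int_0^\infty p=1/2$. ■

### 4.3 Results for Arbitrary Ranking Measures

Now let $M$ be any measure that does not depend on the order in which the sample is presented. Let $P$, $f$ and $g$ be arbitrary. Write $e_n(t)=P_t(A_n=1)$. We say that $M$ *resolves* the perturbation $h$ if $|e_n(t)-e_n(-t)|\to1$ for every sufficiently small $t>0$. This holds, for instance, if both performance curves converge under each $P_t$ and the difference of their limits has the sign of $t$.

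**Theorem 13** *If $M$ resolves $h$, then for every $0<\tau\le1/2$,*

$$\lim_{n\to\infty}\ \sup_{|t|\le\tau}\frac{\mathbf E_tL_n}{\log n}=\infty,\qquad\text{and}\qquad\limsup_{t\to0}|t|\,\mathbf E_tL_\infty\ge1 .$$

**Proof** Put $\ell_i=h(X_i,Y_i)/(1+th(X_i,Y_i))$. Under $P_t$ these variables are independent and centered. Let $F_n$ be a bounded symmetric function of $S_n$, and $F_{n-1}$ a bounded function of $S_{n-1}$. Differentiating the product density gives

$$\frac d{dt}\mathbf E_tF_n=\mathbf E_t\Big[F_n\sum_{i\le n}\ell_i\Big]=n\,\mathbf E_t[(F_n-F_{n-1})\ell_n].\tag{2}$$

Take $F_n=A_n$. The two expressions give $|e_n'(t)|\le2\sqrt n$ and $|e_n'(t)|\le n\nu_n(t)/(1-|t|)$.

Let $\tau$ be small. By the second bound,

$$\int_{-\tau}^{\tau}\mathbf E_tL_n\,dt\ge(1-\tau-o(1))\log n .$$

The supremum in the first claim therefore has lower limit at least $(1-\tau)/(2\tau)$. It is monotone in $\tau$, so letting $\tau\to0$ proves the claim.

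For $0<\varepsilon<\tau$, the two bounds together give

$$\int_{\varepsilon\le|t|\le\tau}\nu_n(t)\,dt\ge\frac{1-\tau}{n}\Big(|e_n(\tau)-e_n(-\tau)|-4\varepsilon\sqrt n\Big).$$

Sum over $2\le n\le\varepsilon^{-2}$. The subtracted terms total at most $8$, so as $\varepsilon\to0$,

$$\int_{\varepsilon\le|t|\le\tau}\mathbf E_tL_\infty\,dt\ge(1-\tau)(2-o(1))\log(1/\varepsilon).$$

The left side is at most $2\log(\tau/\varepsilon)\sup_{0<|t|\le\tau}|t|\,\mathbf E_tL_\infty$. This supremum is therefore at least $1-\tau$. Let $\tau\to0$. ■

**Corollary 14** *The constant $1$ in Theorem 13 is best possible. Suppose the models are tied and $(U,V,Y)$ has the same law as $(V,U,Y)$. Then standard NDCG and each discount $r^{-\alpha}$ with $0<\alpha\le1/2$ resolve $h=\mathrm{sign}\,\Psi$, and $|t|\,\mathbf E_tL_\infty\to1$.*

**Proof** Symmetry gives $\mathbf Eh=0$, and $\gamma=\mathbf E|\Psi|$. For small fixed $t\ne0$, Lemma 12 shows that $\mu_n(t)/\sigma_n$ diverges with the sign of $t$. Since $\mathrm{Var}_tZ_n=O(\sigma_n^2)$ by (5) in the Appendix, Chebyshev's inequality shows that $h$ is resolved. Apply Theorem 11. ■

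### 4.4 Summary

For tied models and the discounts of Section 2, the expected number of crossings is logarithmic exactly for the non-convergent Type 1 measures. Their curves move by large amounts, but only when a new document lands near the top. The curves of a convergent measure move by small amounts and cross much more often. Theorem 13 shows that some nearly tied pairs must behave this way under any measure that resolves small gaps.

Interleaving curves alone are thus no evidence against a measure. The exponent $1/2$ used by He et al. also has a new interpretation. Among the exponents $\alpha<1$, it is the largest for which the limit in Theorem 11 can equal the lower bound, since for $\alpha>1/2$ that limit is at least $1/(2-2\alpha)>1$.

## 5. Conclusion and Future Work

We have determined how often the winner changes, in expectation, for tied models under the standard discounts. We have done the same for nearly tied models under the logarithmic discount and $r^{-\alpha}$ with $\alpha<1$, and proved a sharp lower bound for all measures that resolve the tie.

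Our results concern one query. Averages over queries, limit laws for $L_n$, and models that share a positive fraction of their top documents remain to be studied.

## References

A. N. Borodin and I. A. Ibragimov. *Limit Theorems for Functionals of Random Walks*. Proc. Steklov Inst. Math. 195, 1995.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Clémençon and N. Vayatis. Empirical performance maximization for linear rank statistics. In *NIPS*, 2008.

P. Erdős and G. A. Hunt. Changes of sign of sums of random variables. *Pacific J. Math.*, 3, 1953.

C. G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 5, 1966.

J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.*, 39, 1968.

D. Hawking and S. Robertson. On collection size and retrieval effectiveness. *Information Retrieval*, 6, 2003.

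D. He, L. Wang, W. Chen, and T.-Y. Liu. Convergence analysis of ranking measures for Web search. Manuscript, n.d.

P. Lévy. Sur les séries dont les termes sont des variables éventuelles indépendantes. *Studia Math.*, 3, 1931.

G. A. Margulis. Probabilistic characteristics of graphs with large connectivity. *Problemy Peredachi Informatsii*, 10, 1974.

A. Mijatović and V. Vysotsky. Stationary entrance Markov chains, inducing, and level-crossings of random walks. arXiv:1808.05010, 2018.

S. O. Rice. Mathematical analysis of random noise. *Bell System Tech. J.*, 23–24, 1944–45.

L. Russo. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete*, 56, 1981.

C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.*, 36, 1965.

J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12, 1985.

E. M. Voorhees and C. Buckley. The effect of topic set size on retrieval experiment error. In *SIGIR*, 2002.

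Y. Wang, L. Wang, Y. Li, D. He, T.-Y. Liu, and W. Chen. A theoretical analysis of NDCG type ranking measures. In *COLT*, 2013. arXiv:1304.6480.

## Appendix

Throughout, the models are tied under $P$.

### A.1 Proofs of Lemmas 5 and 8

**Proof of Lemma 5** Fix $b>0$. Each document independently belongs to $\{U\le b/n\}$ with probability $(b+o(1))/n$, and likewise to $\{V\le b/n\}$. It belongs to both with probability $o(1/n)$. By condition 3 and the Poisson limit theorem, the marked points $(nU_i,Y_i)$ and $(nV_i,Y_i)$ converge on $[0,b]$ to two independent unit-rate Poisson processes, with independent marks distributed as $\xi$. With probability tending to one, no document appears in both. Let $b\to\infty$. ■

We use the following properties of the discount with index $\alpha\ge0$:

$$x|w'(x)|\le Cw(x),\qquad xw(x)\le Cd_n(x)\qquad(1<x\le n),\tag{3}$$

$$cs_n\le d_n(nu)\le Cs_n\,k(u)\qquad(0<u\le1),\tag{4}$$

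where $k(u)=u^{-\alpha}$ for $\alpha>0$ and $k(u)=\log^2(e/u)$ for $\alpha=0$.

The first inequality follows by differentiation. The second, and the lower bound in (4), follow from $d_n(x)\ge xw(2x)$. The upper bound in (4) is immediate for $\alpha>0$. For $\alpha=0$, put $x=\max(nu,1)$ and $z=\log\frac{1+2n}{1+x}\le\log(2/u)$. Then

$$d_n(nu)=\frac{z}{\log(1+x)\log(1+2n)}\le\frac{z(1+z/\log2)}{\log^2(1+2n)} .$$

Also, $nw(nu)/s_n\to u^{-\alpha-1}$ uniformly on compact subsets of $(0,1]$.

**Proof of Lemma 8** The last observation gives $\Phi_n/s_n\to\Psi$ pointwise. By (4), $B_n/s_n\le C(k(U)+k(V))$. This bound is integrable for $\alpha<1$ and square integrable for $\alpha<1/2$. Dominated convergence gives the first-moment claims for $\alpha<1$ and the second-moment claims for $\alpha<1/2$.

It remains to treat the moment of order $j=1/\alpha$ for $\alpha\in\{1/2,1\}$. Write $\Phi_n=\varphi_n(U,Y)-\varphi_n(V,Y)$, where

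$$\varphi_n(u,y)=\int_u^1(y-\eta(v))\,n\,w(nv)\,dv,\qquad|\varphi_n(u,y)|\le D(nu).$$

For $u\ge1/n$ we have $\varphi_n(u,y)=(nu)^{-\alpha}(y-\mathbf E\xi+\epsilon(u,y))$, where $\epsilon$ is bounded, does not depend on $n$, and tends to zero as $u\to0$. Hence

$$n\mathbf E|\varphi_n(U,Y)|^j\sim\mathbf E|\xi-\mathbf E\xi|^j\log n,\qquad n\mathbf ED(nU)^j=1+\log n .$$

The same holds for $V$, and this proves the claims about $B_n$. By condition 2,

$$n\mathbf ED(n\max(U,V))^j=1+\int_{1/n}^1P(U\le u,V\le u)\frac{du}{u^2}=o(\log n).$$

The quantity $|a-b|^j$ differs from $|a|^j+|b|^j$ by at most $2\min(|a|,|b|)$ when $j=1$, and by at most $2|ab|$ when $j=2$. Using Cauchy–Schwarz in the second case, we obtain $n\mathbf E|\Phi_n|^j\sim2\,\mathbf E|\xi-\mathbf E\xi|^j\log n$. ■

By monotonicity, $\sum_{r\le n}d_n(r)^j\le n\mathbf EB_n^j$. Lemmas 3 and 8, with square summability for $\alpha>1/2$, therefore give

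$$\mathrm{Var}_tZ_n\le C\sigma_n^2\quad(\alpha\ge0),\qquad\sum_{r\le n}d_n(r)\le Cns_n\quad(0\le\alpha<1).\tag{5}$$

### A.2 The Effect of One Document

Put $\zeta_n=Z_n-Z_{n-1}$. When they appear with $\zeta_n$, the functions $\Phi_n$ and $B_n$ are evaluated at document $n$.

**Lemma 15** *Let $0\le\alpha\le1$ and $\varepsilon>0$. There are $t_\varepsilon>0$ and $C_\varepsilon$ such that $P_t(|\zeta_n-\Phi_n|>\varepsilon B_n)\le C_\varepsilon/n$ whenever $|t|\le t_\varepsilon$.*

**Proof** Take $\varepsilon$ small and $|t|\le\varepsilon$. Condition on document $n$, with $U_n=u$ and $Y_n=y$. We may assume $nu\ge1/\varepsilon$, since the complement has probability at most $C_\varepsilon/n$. Put $d=d_n(nu)$ and $R(v)=1+\#\{i<n:U_i<v\}$. Then

$$T_n(f)-T_{n-1}(f)=yD(R(u))-\sum_{i<n:\,U_i>u}Y_i\big[D(R(U_i))-D(R(U_i)+1)\big].$$

Apply Chernoff's bound at the points $\min(u(1+\varepsilon)^j,1)$ and use monotonicity. Except with probability $C_\varepsilon e^{-c_\varepsilon nu}$, we get $R(v)=nv(1+O(\varepsilon))$ for all $v\in[u,1]$. By (3), we then have $D(R(u))=D(nu)+O(\varepsilon d)$, and each bracket equals $w(nU_i)(1+O(\varepsilon))$.

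The sum $\sum_{i<n}Y_iw(nU_i)\mathbf 1\{U_i>u\}$ has independent terms in $[0,Cd/(nu)]$. Its mean is

$$(1+O(\varepsilon))\int_u^1\eta(v)\,n\,w(nv)\,dv\le2d .$$

By Bernstein's inequality, it is within $\varepsilon d$ of its mean except with probability $2e^{-c_\varepsilon nu}$. Outside these exceptional events,

$$T_n(f)-T_{n-1}(f)=yD(n)+\varphi_n(u,y)+O(\varepsilon d).$$

The exceptional probabilities integrate over $u$ to at most $C_\varepsilon/n$. Subtract the same formula for $g$. The constants in $O(\cdot)$ do not depend on $\varepsilon$, so rescaling $\varepsilon$ finishes the proof. ■

Since $\zeta_n$ and $\Phi_n$ are uniformly bounded, Lemma 15 gives $\mathbf E_t|\zeta_n-\Phi_n|^j\le2\varepsilon^j\mathbf EB_n^j+C_\varepsilon/n$ for $j=1,2$. By Lemma 8, in the joint limit,

$$\mathbf E_t|\zeta_n-\Phi_n|=o(s_n)\quad(\alpha<1),\qquad n\mathbf E_t(\zeta_n-\Phi_n)^2=o(\sigma_n^2)\quad(\alpha\le1/2).\tag{6}$$

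**Lemma 16** *For every $\alpha\ge0$, $(Z_n-\mu_n(t))/\sigma_n$ converges in law to $W$ in the joint limit.*

**Proof** Suppose $\alpha\le1/2$. By Efron–Stein and (6), $Z_n-\sum_{i\le n}\Phi_n(X_i,Y_i)$ has variance $o(\sigma_n^2)$. The sum has uniformly bounded i.i.d. terms, and its variance is $(1+O(|t|))\,n\mathbf E\Phi_n^2\sim\sigma_n^2\mathrm{Var}\,W\to\infty$. Lindeberg's theorem applies.

Suppose $\alpha>1/2$. Split $D=(D-D(k))_++\min(D,D(k))$, and split $Z_n$ accordingly. By Lemma 5, the first part, once centered, converges to $\sum_{r<k}(D(r)-D(k))(\xi_r-\xi_r')$. This tends to $W$ in $L^2$ as $k\to\infty$. By Lemma 3, the second part has variance at most $4\sum_r\min(D(r),D(k))^2$, which tends to zero as $k\to\infty$. ■

### A.3 Local Estimates

Let $R_i,R_i'$ be the two positions of document $i$ in $S_n$, and put $a_i=D(R_i)-D(R_i')$. Then $Z_n=\sum_ia_iY_i$. Given $\mathbf X=(X_1,\dots,X_n)$, the weights $a_i$ are fixed and the gains are independent. Below, $J$ is any nonrandom set of at least $n/3$ indices.

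**Lemma 17** *There is $c_0>0$ such that for $1\le x\le c_0n$, except with $P_t$-probability $Ce^{-cx}$, at least $cx$ indices $i\in J$ satisfy*

$$nU_i\in[x,2x),\qquad x/4\le R_i\le4x,\qquad R_i'\ge8x .$$

**Proof** By condition 2, for small $c_0$ the event $\{x\le nU<2x,\ nV>32x\}$ has $P_t$-probability at least $x/(4n)$. The expected number of documents with $nU<x$ is at least $x/2$, with $nU<2x$ at most $3x$, and with $nV\le32x$ at least $16x$. Apply Chernoff's bound to these four counts. ■

Define $H_J(\theta)=\prod_{i\in J}|\mathbf E_t[e^{\sqrt{-1}\,\theta a_iY_i}\mid\mathbf X]|$. Let $\beta=2$ for $\alpha\le1/2$, and $\beta=1/\alpha$ otherwise.

**Lemma 18** *Let $\alpha\ge0$ and fix $\Omega>0$. For large $n$, small $|t|$ and $|\theta|\le\Omega/s_n$,*

$$\mathbf E_tH_J(\theta)\le Ce^{-c|\sigma_n\theta|^\beta}+Ce^{-c\sqrt n},$$

*where the constants and thresholds may depend on $\Omega$.*

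**Proof** Under $P_t$, the gains $0$ and $1$ each have conditional probability at least $\delta/3$. Therefore $H_J(\theta)\le e^{-c\Sigma(\theta)}$, where $\Sigma(\theta)=\sum_{i\in J}\sin^2(\theta a_i/2)$.

*The bulk of the lists.* Put $K(u,v)=\int_u^vx^{-\alpha-1}dx$. Since $(U,V)$ has a density, $K(U,V)$ is atomless. So the support of $(U,V)$ contains two points of $(0,1)^2$ at which $K$ takes nonzero values $b_1,b_2$ with irrational ratio. The function

$$\omega^{-2}\big(\sin^2(\omega b_1/2)+\sin^2(\omega b_2/2)\big)$$

extends continuously to $\omega=0$ and is positive on $[-\Omega,\Omega]$. By compactness, it remains bounded below when $b_1,b_2$ are slightly perturbed.

Choose small discs around the two points. Except with probability $Ce^{-cn}$, each disc contains $(U_i,V_i)$ for at least $cn$ indices $i\in J$. By the Dvoretzky–Kiefer–Wolfowitz inequality, for small $|t|$ and with the same exceptional probability, all $(R_i/n,R_i'/n)$ are as close to $(U_i,V_i)$ as we require. For the indices in the discs, $a_i/s_n$ is then close to $b_1$ or $b_2$. Pairing these indices gives

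$$\mathbf E_tH_J(\theta)\le e^{-cns_n^2\theta^2}+Ce^{-cn}.\tag{7}$$

This proves the lemma for $\alpha<1/2$.

*The top of the lists.* Let $\alpha\ge1/2$. The indices in Lemma 17 have $cx^{-\alpha}\le a_i\le(x/4)^{-\alpha}$. If $|\theta|\le(x/4)^\alpha$, they contribute at least $c\theta^2x^{1-2\alpha}$ to $\Sigma(\theta)$. Take $x=4|\theta|^{1/\alpha}$. We obtain

$$\mathbf E_tH_J(\theta)\le Ce^{-c|\theta|^{1/\alpha}}+Ce^{-cn}.$$

Indeed, this follows from Lemma 17 if $1\le x\le c_0n$, from (7) if $x>c_0n$, and trivially if $x<1$. It proves the lemma for $\alpha>1/2$, and for $\alpha=1/2$ with $|\theta|\ge n^{1/4}$.

For $\alpha=1/2$ and $|\theta|<n^{1/4}$, use all powers of two $x\in[4\sqrt n,c_0n]$. Their index sets are disjoint, and each contributes at least $c\theta^2$. Thus $\Sigma(\theta)\ge c\theta^2\log n$ except with probability $Ce^{-c\sqrt n}$. ■

Esseen's inequality (1966) states that a variable with characteristic function $\chi$ lies in any given interval of length $s$ with probability at most $Cs\int_{|\theta|\le1/s}|\chi(\theta)|\,d\theta$. Put $Q_J=\int_{|\theta|\le1/s_n}H_J(\theta)\,d\theta$, a function of $\mathbf X$. For $\ell\ge cs_n$,

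$$\sup_{|I|=\ell}P_t\Big(\sum_{i\in J}a_iY_i\in I\,\Big|\,\mathbf X\Big)\le C\ell\,Q_J,\qquad(\mathbf E_tQ_J^4)^{1/4}\le\frac C{\sigma_n}.\tag{8}$$

The first bound follows by covering $I$ with intervals of length $s_n$. The second holds for large $n$ and small $|t|$, by Minkowski's inequality, $H_J^4\le H_J$ and Lemma 18.

**Lemma 19** *For every $\alpha\ge0$, $W$ has an integrable characteristic function and an even, bounded, uniformly continuous density $p$ with $p(0)>0$. Fix $\ell>0$. In the joint limit, uniformly over intervals $I$ of length $\ell s_n$ with left endpoint $z$,*

$$P_t(Z_n\in I)=\frac{|I|}{\sigma_n}\left[p\!\left(\frac{z-\mu_n(t)}{\sigma_n}\right)+o(1)\right].$$

**Proof** Let $\chi_n$ be the characteristic function of $(Z_n-\mu_n(t))/\sigma_n$, and $\chi$ that of $W$. Lemmas 16 and 18 give $\chi_n\to\chi$ and $|\chi(\theta)|\le Ce^{-c|\theta|^\beta}$. Also $\chi\ge0$, because $W$ is the difference of two i.i.d. variables. Fourier inversion gives the claims about $p$.

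For every $\Omega>0$, Selberg's construction (Vaaler, 1985) gives continuous integrable functions $S^-\le\mathbf 1_{(0,\ell)}\le\mathbf 1_{[0,\ell]}\le S^+$. Their integrals are $\ell\mp2\pi/\Omega$, and their Fourier transforms are supported in $[-\Omega,\Omega]$. For either function $S$,

$$\frac{\sigma_n}{s_n}\,\mathbf E_tS\!\left(\frac{Z_n-z}{s_n}\right)=\frac1{2\pi}\int\hat S(s_n\theta/\sigma_n)\,\chi_n(\theta)\,e^{-i\theta(z-\mu_n(t))/\sigma_n}d\theta .$$

The ratio $\sigma_n/s_n$ tends to infinity at most polynomially. By Lemma 18 and dominated convergence, $\hat S(s_n\theta/\sigma_n)\chi_n(\theta)\to\hat S(0)\chi(\theta)$ in $L^1$. The right side is therefore $\hat S(0)\,p((z-\mu_n(t))/\sigma_n)+o(1)$, uniformly in $z$. Let $\Omega\to\infty$. ■

### A.4 Proofs of Lemmas 6, 9 and 12

**Proof of Lemma 6** It suffices to consider large $r$. For $\alpha>1$, apply (8) with all indices. This gives $P(|Z_n|\le2D(r))\le Cr^{-\alpha}$ for $n\ge r$.

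For $D(r)=q^r$, apply Lemma 17 with $x=\min(c_0,1/8)\,r$. Except with probability $Ce^{-cr}$, there are at least $cr$ documents with distinct positions $R_i\le r/2$ and with $(1-q)q^{R_i}\le a_i\le q^{R_i}$.

Let $\Delta$ be the smallest distance between two gains. Order these documents by $R_i$ and retain every $j$th one, with the constant $j$ so large that each retained weight is at most $\Delta/4$ times the previous one. Two different assignments of gains to the retained documents then give sums at distance at least $\frac23\Delta(1-q)q^{r/2}$, which exceeds $4q^r$.

Given $\mathbf X$ and the other gains, at most one assignment can therefore make $|Z_n|\le2q^r$. Its probability is at most $(1-\delta)^{cr}$. The resulting bound is summable. ■

**Proof of Lemma 9** Fix $\varepsilon>0$, and take $n$ large and $|t|$ small. The constants in $O(\cdot)$ below do not depend on $\varepsilon$. We use $s_{n-1}\sim s_n$, $\sigma_{n-1}\sim\sigma_n$, $B_n\ge cs_n$, and the independence of $Z_{n-1}$ from $(\Phi_n,B_n)$.

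Let $\mathcal E$ be the event $\mathbf 1\{Z_{n-1}>0\}\ne\mathbf 1\{Z_{n-1}+\Phi_n>0\}$. It differs from the crossing event only if

$$|\zeta_n-\Phi_n|>\varepsilon B_n\qquad\text{or}\qquad|Z_{n-1}+\Phi_n|\le\varepsilon B_n .$$

The first event has probability at most $C_\varepsilon/n$ by Lemma 15. For the second, condition on document $n$ and cover by intervals of length $\varepsilon s_{n-1}$. Lemma 19 gives probability $O(\varepsilon\,\mathbf EB_n/\sigma_n)$.

Given document $n$, the event $\mathcal E$ says that $Z_{n-1}$ lies in a half-open interval with endpoints $0$ and $-\Phi_n$. Choose $\varepsilon'>0$ so that $p$ varies by at most $\varepsilon$ over distances $2\varepsilon'$. If $B_n\le\varepsilon'\sigma_n$, approximate this interval from inside and outside by unions of intervals of length $\varepsilon s_{n-1}$. Lemma 19 shows that its conditional probability is

$$\frac{|\Phi_n|\,p(\mu_{n-1}(t)/\sigma_{n-1})+O(\varepsilon B_n)}{\sigma_n}.$$

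Since $D(x)\to0$ and $\sigma_n$ is bounded below, $B_n>\varepsilon'\sigma_n$ forces $n\min(U_n,V_n)\le C_\varepsilon$. This event has probability at most $C_\varepsilon/n$, and $|\Phi_n|/\sigma_n$ is bounded on it.

Finally, $\mathbf E_t|\Phi_n|=(1+O(|t|))m_n$ and $\mathbf EB_n=O(m_n)$. Hence

$$\left|\nu_n(t)-\frac{m_n}{\sigma_n}\,p\!\left(\frac{\mu_{n-1}(t)}{\sigma_{n-1}}\right)\right|\le C\varepsilon\frac{m_n}{\sigma_n}+\frac{C_\varepsilon}n .$$

By Lemma 8, $nm_n/\sigma_n\to\infty$ for $0\le\alpha\le1$. Since $\varepsilon$ is arbitrary, the lemma follows. ■

**Proof of Lemma 12** Apply (2) to $Z_n$. By (6) and Lemma 8, in the joint limit,

$$\mu_n'(t)=n\big(\mathbf E[h\Phi_n]+o(s_n)\big)=ns_n(\gamma+o(1)).$$

Integrating from $\mu_n(0)=0$ gives the first claim.

For the second, write $\mu=\mu_n(t)$ and $Z_n-\mu=Z'+Z''$, where

$$Z'=\sum_{i\text{ odd}}a_i\big(Y_i-\mathbf E_t[Y_i\mid X_i]\big).$$

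The variables $Z',Z''$ are independent given $\mathbf X$, and they are orthogonal. By (5), each has second moment at most $C\sigma_n^2$.

Let $\ell=2d_n(r)$ with $r\le n$, so that $cs_n\le\ell\le|\mu|/2$. If $|Z_n|\le\ell$, then $|Z'|\ge|\mu|/4$ or $|Z''|\ge|\mu|/4$. In the first case, condition on $\mathbf X$ and $Z'$, and apply (8) to the set $J$ of even indices. The inequalities of Hölder and Chebyshev give

$$P_t\big(|Z_n|\le\ell,\ |Z'|\ge|\mu|/4\big)\le C\ell\,(\mathbf E_tQ_J^4)^{1/4}\,P_t\big(|Z'|\ge|\mu|/4\big)^{3/4}\le C\frac\ell{\sigma_n}\left(\frac{\sigma_n}{|\mu|}\right)^{3/2}.$$

The second case is identical, using the odd indices. By (1), Lemma 3 with $k=0$, and (5),

$$\nu_n(t)\le\frac2n\sum_{r\le n}P_t\big(|Z_n|\le2d_n(r)\big)\le C\frac{s_n}{\sigma_n}\left(\frac{\sigma_n}{|\mu|}\right)^{3/2}.\qquad■$$
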